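\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Energy Collapse in the Synchronization of Dispersive Conservative Agents with Switching Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical agents that conserve a convex function $\varphi$ and interact diffusively over a jointly connected graph are known to agree asymptotically on the value of $\varphi$. We estimate this value for volume-preserving agents with strictly convex $\varphi$, a random initial state and state-independent switching. The agents are called dispersive if no nonzero frequency is shared by a positive volume of their trajectories. This requires neither integrability nor ergodicity, and it can always be achieved by an arbitrarily small change of speed. Suppose that the agents are dispersive and that the origin is their only equilibrium. Under uniform joint strong connectivity, the limit value tends to zero in probability with the coupling gain $\eps$. Under infinite joint connectivity of undirected graphs, with silent periods chosen from certain sets of density one, it equals zero for almost every initial state at a fixed gain. For smooth dispersive convex Hamiltonians with a nonresonant minimum and a twist condition, we obtain rates in probability. The limit energy is bounded by a power of $\eps$ under uniform joint strong connectivity, and it is $O(\eps)$ on every fixed strongly connected digraph. It has exact order $\eps$ if the switching graph is also regular on average. In that case synchronization sets in abruptly, at a time of order $\eps^{-1}\ln(1/\eps)$.
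\end{abstract}

\section{Introduction}
Let $N\ge2$ agents, indexed by $\mathcal V=\{1,\dots,N\}$, have states $x_i\in\R^n$ governed by
\begin{equation}\label{net}
\dot x_i=f(x_i)+\eps\sum_{j\in\mathcal V}a_{ij}(t)(x_j-x_i).
\end{equation}
Here $f$ is the inherent dynamics, $\eps\in(0,1]$ is the coupling gain, and the weight $a_{ij}(t)\ge0$ is positive when $(j,i)$ is an edge at time $t$.

If $f(x)=Ax$ is neutrally stable, joint connectivity synchronizes \eqref{net} at any gain \cite{SS,SH}. The substitution $u_i=e^{-At}x_i$ reduces the problem to linear consensus. On a fixed strongly connected graph, the agents therefore approach the free trajectory starting from a weighted average of their initial states, whatever $\eps$ is. Yang, Meng, Shi, Hong and Johansson \cite{Y} extended the theory to nonlinear agents with a convex Lyapunov function $\varphi$. They proved that the values $\varphi(x_i(t))$ have a common limit under uniform joint strong connectivity, and under infinite joint connectivity of undirected graphs. Under further conditions they obtained state synchronization on fixed digraphs. These results matter when an isolated agent can keep moving on a level set of $\varphi$, and conservative agents are the basic case. The proofs in \cite{Y} are by contradiction and give neither the limit nor the time needed to approach it. They do not tell us whether the network settles on a motion comparable to the initial ones or nearly comes to rest.

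Other results on conservative agents assume harmonic dynamics or strong coupling. Tuna \cite{T} synchronizes nonlinearly coupled harmonic oscillators by averaging. Shu and Tadmor \cite{ST} prove flocking in a quadratic potential at any alignment strength, and in a general convex potential when the alignment is strong enough. It is also classical that a frequency mismatch can quench coupled limit-cycle oscillators \cite{AEK,MS}. There the mismatch is a parameter of non-identical oscillators. In \eqref{net} the agents are identical, and the mismatch is produced by their states.

This paper determines how much of the motion survives synchronization. We consider volume-preserving agents that conserve a strictly convex $\varphi$ and satisfy a spectral condition that typically holds. Weak coupling then stops the agents on the time scale $1/\eps$, whether their dynamics is regular, chaotic or mixed. For convex Hamiltonians with a nonresonant twisting minimum, on jointly connected switching graphs that are regular on average, we find that the surviving energy has exact order $\eps$, whatever the order of the initial energy. We also locate the time of synchronization. The upper bound $O(\eps)$ holds on all fixed strongly connected digraphs as well. Thus the lossless behavior of linear agents is exceptional. We know of no earlier estimate of the limit in \cite{Y} for such agents.

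Several tools come from elsewhere. Averaging in measure through a Jacobian bound goes back to Anosov and Kasuga, and the treatment of resonances in measure to Neishtadt; see \cite{LM,AKN}. The absence of eigenfunctions plays a role similar to its role in relaxation enhancement \cite{CKRZ}. Our use of Plancherel's identity resembles velocity averaging \cite{GLPS}. The main new difficulty is to follow the network for a time $\eps^{-1}\ln(1/\eps)$, during which its probability density grows like a power of $1/\eps$, for arbitrary switching signals. We can do so because the growth of the density exactly matches the shrinking of the agents.

Section~\ref{s2} states the results and Section~\ref{s3} proves them, except for the fixed-graph bound, which is proved in the appendix. Section~\ref{s4} treats a network with a leader, and Section~\ref{s5} lists what remains open.

\section{Problem Definition and Main Results}\label{s2}
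\subsection{Problem Set-up}
The weights are measurable, with $a_{ii}=0$ and $0\le a_{ij}(t)\le a^*$. They may depend on $\eps$, but not on the state. Put $\bar d=(N-1)a^*$ and
\[
d_i(t)=\sum_ja_{ij}(t),\qquad r_i(t)=\exp\Big(-\eps\int_0^td_i(s)\,ds\Big),\qquad r(t)=\max_ir_i(t).
\]
For $y=(y_1,\dots,y_N)$, write $\|y\|=\max_i|y_i|$ and $\osc y=\max_{i,j}|y_i-y_j|$. We call $\tau=\eps t$ the slow time.

\begin{definition}
Fix $T,\alpha,b>0$.

(i) The class $\A$ consists of the weights such that
\[
\int_t^{t+T}\sum_{i\in U,\,j\notin U}a_{ij}(s)\,ds\ge\alpha
\]
for every $t\ge0$ and every nonempty proper subset $U$ of $\mathcal V$.

(ii) The class $\A_b$ consists of the weights in $\A$ that are \emph{regular on average}: $|\int_0^t(d_i-d_j)\,ds|\le b$ for all $i,j,t$.
\end{definition}

Every uniformly jointly strongly connected graph with a dwell time and with edge weights bounded below, as in \cite{Y}, lies in such a class $\A$. It is regular on average if, for example, all in-degrees are equal at each time, or if the switching is periodic and all agents receive the same total weight per period.

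\begin{assumption}\label{A1}
The field $f$ is $C^1$ and $\operatorname{div}f=0$. There is a $C^1$, positive definite, strictly convex function $\varphi$ with $\ip{\nabla\varphi}{f}=0$.
\end{assumption}

The sublevel sets of $\varphi$ are compact, so $f$ has a complete flow $\Phi_t$. The quantity $\Delta(y,x)=\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}$ is positive for $y\ne x$.

\begin{lemma}\label{L1}
Under Assumption~\ref{A1} the following hold.

(i) The function $\max_i\varphi(x_i(t))$ is non-increasing.

(ii) For each $t$, the map $x(0)\mapsto(x_i(t)/r_i(t))_{i\in\mathcal V}$ preserves volume.

(iii) For weights in $\A$,
\[
\eps\int_0^\infty\sum_{i,j}a_{ij}\Delta(x_j,x_i)\,dt\le C\max_i\varphi(x_i(0)),
\]
where $C$ depends only on $N,a^*,T,\alpha$.
\end{lemma}

Our object of study is the \emph{synchronization level}
\[
\varphi_\infty=\lim_{t\to\infty}\max_i\varphi(x_i(t)).
\]
It is denoted by $d_\star$ in \cite{Y}, where it is shown to be the limit of each $\varphi(x_i(t))$.

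Fix $c>0$, let $K=\{\varphi\le c\}$, and take $x(0)$ uniformly distributed on $K^N$. Given a family of weights and deterministic numbers $q_\eps>0$, we write $X=O_\PP(q_\eps)$ if
\[
\lim_{M\to\infty}\ \limsup_{\eps\to0}\ \sup_{\text{weights}}\PP(X>Mq_\eps)=0.
\]
We write $X\asymp_\PP q_\eps$ if also $1/X=O_\PP(1/q_\eps)$. Since $c$ is arbitrary, uniform integrability extends these relations, and convergence in probability, to any fixed initial density on $\R^{nN}$.

\subsection{Conservative Inherent Dynamics}
\begin{assumption}\label{A2}
The agents are \emph{dispersive}: for every real $\nu\ne0$,
\[
c_\nu(x):=\lim_{S\to\infty}\frac1S\int_0^Se^{-\ii\nu t}\Phi_t(x)\,dt=0\quad\text{for almost every }x.
\]
\end{assumption}

The limit exists almost everywhere by Birkhoff's ergodic theorem. Each trajectory may be periodic. The assumption only excludes a frequency common to a positive volume of trajectories.

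\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then
\begin{equation}\label{stop}
\lim_{\tau\to\infty}\ \limsup_{\eps\to0}\ \sup_{\A}\ \E\Big[\frac\eps\tau\int_0^{\tau/\eps}\sum_i|f(x_i(t))|^2dt\Big]=0.
\end{equation}
If $f$ vanishes only at the origin, then $\sup_\A\PP(\varphi_\infty>\eta)\to0$ as $\eps\to0$, for every $\eta>0$.
\end{theorem}

Under infinite joint connectivity the collapse can be complete at a fixed gain. A \emph{burst} is a finite piece of an undirected switching signal that begins with a nonempty graph, holds each graph for at least a time $\tau_D>0$, and has edge weights in $[a_*,a^*]$ with $a_*>0$. Take bursts $\mathcal B_1,\mathcal B_2,\dots$ such that the union of the graphs in $\mathcal B_k,\mathcal B_{k+1},\dots$ is connected for every $k$. Play them in order, with a silence of length $s_k\ge\tau_D$ before $\mathcal B_k$.

\begin{theorem}\label{T2}
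Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $f$ vanish only at the origin. Fix $\eps$ and the bursts. There are sets $G_k\subset[\tau_D,\infty)$ of asymptotic density one, with $G_k$ depending on $s_1,\dots,s_{k-1}$, that have the following property. If $s_k\in G_k$ for infinitely many $k$, then $x(t)\to0$ for almost every $x(0)\in\R^{nN}$.
\end{theorem}

\subsection{Hamiltonian Inherent Dynamics}
Let $n=2m$ and $f=J\nabla H$, where $J$ is the standard symplectic matrix, $H$ is $C^\infty$, $H(0)=0$, $\nabla H(0)=0$ and $\nabla^2H(0)>0$. Let $\omega_1,\dots,\omega_m>0$ be the frequencies of the linearization. If they are rationally independent, Birkhoff's normal form theorem \cite{AKN} gives the following for every integer $\ell\ge1$. There is a smooth symplectic chart $x=\Psi(z)$ near $0$, with $z\in\mathbb C^m$ and $\Psi(0)=0$, such that
\begin{equation}\label{bnf}
H(\Psi(z))=h(I)+O(|z|^{\ell+4}),\qquad h(I)=\omega\cdot I+\tfrac12I\cdot BI+O(|I|^3).
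\end{equation}
Here $I_k=|z_k|^2/2$, $h$ is a polynomial, and the symmetric matrix $B$ does not depend on $\ell$.

\begin{assumption}\label{A3}
The dynamics is $f=J\nabla H$ with $H$ as above, and $\varphi=H$. The frequencies are rationally independent, and no row of $B$ is zero.
\end{assumption}

Nothing is assumed about integrability away from the origin.

\begin{theorem}\label{T3}
Let Assumptions~\ref{A1}--\ref{A3} hold.

(i) Uniformly over $\A$, $\varphi_\infty=O_\PP(\eps^\kappa)$ with $\kappa=\alpha/(10T\bar d)$.

(ii) For constant weights on any strongly connected digraph, $\varphi_\infty=O_\PP(\eps)$.

(iii) Uniformly over $\A_b$, $\varphi_\infty\asymp_\PP\eps$.
\end{theorem}

The next result describes the transient. Let $t_\eps$ be the first time at which $r(t)=\sqrt\eps$. If all in-degrees equal a constant $d$, then $t_\eps=\ln(1/\eps)/(2d\eps)$.

\begin{theorem}\label{T4}
Let Assumptions~\ref{A1}--\ref{A3} hold. There is $\lambda>0$, depending only on $N,a^*,T,\alpha$, such that for $i\ne j$,
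\begin{align*}
|x_i(t)|\asymp_\PP r(t),\quad |x_i(t)-x_j(t)|&\asymp_\PP r(t)&&\text{for }t\le t_\eps,\\
\osc x(t)&=O_\PP\big(\sqrt\eps\,e^{-\lambda\eps(t-t_\eps)/2}\big)&&\text{for }t\ge t_\eps.
\end{align*}
These relations are uniform over $\A_b$ and over deterministic $t$.
\end{theorem}

Until $t_\eps$ the agents shrink without getting closer relative to their size. After $t_\eps$ they synchronize within a time of order $1/\eps$.

\subsection{Dispersive vs.\ Isochronous Dynamics}
\begin{proposition}\label{P1}
Let Assumption~\ref{A1} hold.

(i) For all but countably many $s\ge0$, the field $(1+s\varphi)f$ is dispersive. It also satisfies Assumption~\ref{A1}.

(ii) If $f$ is positively homogeneous of degree $p\ne1$, then it is dispersive.

(iii) If $n=2$ and $f=J\nabla\varphi$ with $\varphi$ real analytic, then $f$ is dispersive unless all nonconstant orbits have the same period.
\end{proposition}

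\begin{remark}
By (ii), \eqref{stop} applies to the free rigid body and to Galerkin truncations of the Euler equations on a torus. Theorems~\ref{T3} and~\ref{T4} apply to the Duffing oscillator $H=p^2/2+q^2/2+q^4/4$, for which $B=3/4$. More generally, let $H$ be smooth, strictly convex and positive definite. Adding a small quadratic form makes its minimum nondegenerate and its frequencies rationally independent. Replacing $H$ by $H+sH^2/2$ then multiplies the field by $1+sH$ and changes $B$ to $B+s\omega\omega^{\top}$. The result satisfies Assumptions~\ref{A1}--\ref{A3} for all but countably many $s\ge0$.
\end{remark}

Some assumption like dispersivity is needed.

\begin{proposition}\label{P2}
Let Assumption~\ref{A1} hold with $f\in C^2$. Suppose that the first two derivatives of $\Phi_t$ are bounded on $K$, uniformly in $t\in\R$. There are $\delta_0,C>0$, independent of $\eps$ and of the weights in $\A$, such that every solution in $K^N$ with $\osc x(0)\le\delta_0$ satisfies
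\[
\osc x(t)\to0,\qquad|\varphi_\infty-\varphi(x_1(0))|\le C\osc x(0).
\]
\end{proposition}

This covers every $C^2$ flow that is periodic in time. For analytic, strictly convex planar Hamiltonians we obtain an exact alternative: $\varphi_\infty\to0$ in probability as $\eps\to0$ if and only if the period depends on the energy.

\section{Proofs of the Main Results}\label{s3}
Constants $C$ may change from line to line. They are independent of $\eps$ and of the weights within the class considered.

\subsection{Proof of Lemma~\ref{L1}}
The functions $y_i=\varphi(x_i)$ satisfy
\begin{equation}\label{phi}
\dot y_i=\eps\sum_ja_{ij}(y_j-y_i)-\eps q_i,\qquad q_i=\sum_ja_{ij}\Delta(x_j,x_i)\ge0.
\end{equation}
Let $\Pi(t,s)$ be the row-stochastic transition matrix of \eqref{phi} with $q=0$. Variation of constants gives (i), which is \cite[Lemma~1]{Y}. The divergence of \eqref{net} is $-n\eps\sum_id_i$, so (ii) is Liouville's formula.

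For (iii) we recall a standard consensus estimate; compare \cite{Mo}. An interval of length $T/\eps$ contains at least $1/(2\eps)$ disjoint intervals of length $T$. Hence, for weights in $\A$ and every nonempty proper subset $U$,
\begin{equation}\label{cut}
\eps\int_t^{t+T/\eps}\sum_{i\in U,\,j\notin U}a_{ij}\,ds\ge\alpha/2.
\end{equation}
Let $v(t)$ be a column of $e^{\eps\bar d(t-s)}\Pi(t,s)$. Then $\dot v_i\ge\eps\sum_ja_{ij}v_j\ge0$. Suppose that $v_j\ge\mu$ for all $j$ in a nonempty proper subset. By \eqref{cut}, after a time $T/\eps$ some further entry is at least $\mu\alpha/(2N)$. It follows that all entries of $\Pi(t,s)$ are at least a constant $p>0$ when $\eps(t-s)\ge(N-1)T$. In particular, for some $\lambda>0$ and all scalar or vector-valued $y$,
\begin{equation}\label{cons}
\osc(\Pi(t,s)y)\le Ce^{-\lambda\eps(t-s)}\osc y.
\end{equation}
Finally,
\[
0\le y_1(t)\le\max_iy_i(0)-\eps\int_0^t(\Pi(t,s)q(s))_1\,ds.
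\]
Letting $t\to\infty$ gives (iii) with $C=1/p$. \qed

\subsection{Proof of Theorem~\ref{T1}}
An \emph{exchange term} is a function on $K^N$ of the form
\[
g(x)=\ip{\psi(x_i)Qf(x_i)}{v(x_j)},\qquad i\ne j,
\]
where $Q$ is a constant matrix, $\psi$ is a continuous first integral of $f$, and $v$ is continuous. We let $\Phi_t$ act on $K^N$ componentwise.

\begin{lemma}\label{L2}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $g$ be an exchange term.

(i) For every $\rho\in L^2(K^N)$, $\ \frac1S\int_0^S\big|\int_{K^N}\rho\cdot(g\circ\Phi_t)\,dx\big|\,dt\to0$ as $S\to\infty$.

(ii) For every $\tau>0$,
\[
\E\sup_{t\le\tau/\eps}\Big|\eps\int_0^t\beta(s)g(x(s))\,ds\Big|\to0\quad\text{as }\eps\to0.
\]
The convergence is uniform over all weights, connected or not, and all deterministic measurable $\beta$ with $|\beta|\le1$.
\end{lemma}

\begin{proof}
(i) For every real $\nu$, including $\nu=0$, integration by parts gives
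\[
\frac1S\int_0^Se^{-\ii\nu t}f(\Phi_tx)\,dt=\frac{e^{-\ii\nu S}\Phi_Sx-x}{S}+\frac{\ii\nu}{S}\int_0^Se^{-\ii\nu t}\Phi_tx\,dt.
\]
This tends to zero boundedly and almost everywhere on $K$. Put $u=\psi Qf$. By the mean ergodic theorem, each component $u_k$ is orthogonal to all eigenfunctions of the unitary group $w\mapsto w\circ\Phi_t$ on $L^2(K)$. Its spectral measure therefore has no atoms. Wiener's lemma \cite{CFS} then says that $|\int_Kw\cdot(u_k\circ\Phi_t)\,dx|$ tends to zero in Ces\`aro mean for every $w\in L^2(K)$.

If $\rho=\prod_l\rho_l(x_l)$ with bounded factors, then
\[
\Big|\int_{K^N}\rho\cdot(g\circ\Phi_t)\,dx\Big|\le C\sum_k\Big|\int_K\rho_i\cdot(u_k\circ\Phi_t)\,dx\Big|.
\]
Such products span a dense subspace of $L^2(K^N)$, which proves (i).

(ii) Fix $S$ and divide time into blocks of length $S$. On a block starting at $s\le\tau/\eps$, Gronwall's inequality gives $\|x(s+t)-\Phi_tx(s)\|\le C_S\eps$. We may thus replace $g(x(s+t))$ by $g(\Phi_tx(s))$, with an error that tends to zero uniformly as $\eps\to0$.

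By Lemma~\ref{L1}, the law of $x(s)$ has density at most $e^{nN\bar d\tau}$ relative to the uniform law on $K^N$. The Cauchy--Schwarz inequality and the invariance of volume give
\[
\E\Big|\frac1S\int_0^S\beta(s+t)g(\Phi_tx(s))\,dt\Big|\le C_\tau\Big(\frac2S\int_0^S\Big|\int_{K^N}g\cdot(g\circ\Phi_t)\,dx\Big|\,dt\Big)^{1/2}.
\]
Sum over the blocks. An incomplete block contributes at most $C\eps S$. Now let $\eps\to0$, and then let $S\to\infty$ using (i).
\end{proof}

Put $F_i=|f(x_i)|$. Since $|\dot F_i|\le C(F_i+\eps)$, we have $F_i(t)^2\le C(F_i(s)^2+\eps^2)$ for $|t-s|\le T$. The integral of $d_i$ over any interval of length $T$ is at least $\alpha$. Therefore
\begin{equation}\label{weight}
\eps\int_0^{\tau/\eps}F_i^2\,dt\le C\eps\int_0^{\tau/\eps}\sum_ja_{ij}F_i^2\,dt+C_\tau\eps.
\end{equation}
For each $\delta>0$, compactness gives $|f(x)-f(y)|^2\le\delta+C_\delta\Delta(y,x)$ on $K\times K$. Thus
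\[
F_i^2\le\delta+C_\delta\Delta(x_j,x_i)+2\ip{f(x_i)}{f(x_j)}.
\]
Insert this in \eqref{weight}. Lemma~\ref{L1}(iii) controls the second term, and Lemma~\ref{L2}(ii) removes the third. The upper limit in $\eps$ in \eqref{stop} is therefore at most $C\delta+C_\delta'/\tau$. This proves \eqref{stop}.

Suppose that $f$ vanishes only at the origin. If $\varphi_\infty>\eta$, then at every time some agent lies in $\{\eta\le\varphi\le c\}$, where $|f|^2\ge c_\eta>0$. So $c_\eta\PP(\varphi_\infty>\eta)$ is at most the expectation in \eqref{stop}, for every $\tau$. \qed

\subsection{Proof of Theorem~\ref{T2}}
Let $t_k$ be the starting time of $\mathcal B_k$, and let $(j_k,i_k)$ be an edge of its first graph. Put $g_k(x)=\ip{f(x_{i_k})}{f(x_{j_k})}$. Write $\E_c$ for the expectation with initial level $c$. Given $s_1,\dots,s_{k-1}$, the state at the beginning of the $k$th silence has a bounded density. By Lemma~\ref{L2}(i), the set
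\[
G_k=\{s_k\ge\tau_D:\ |\E_c\,g_k(x(t_k))|\le1/k\ \text{ for }c=1,\dots,k\}
\]
has density one.

The graph is undirected and infinitely jointly connected. By \cite[Theorem~2]{Y}, all $\varphi(x_i(t))$ converge to $\varphi_\infty$ for every initial state. Integrating \eqref{phi} for agent $i_k$ gives
\[
\int_{t_k}^{t_k+\tau_D}\Delta(x_{j_k},x_{i_k})\,dt\to0.
\]
Each solution is bounded and Lipschitz in time, so $x_{j_k}(t_k)-x_{i_k}(t_k)\to0$. Fix an integer $c$. Along the indices with $s_k\in G_k$, bounded convergence yields
\[
\E_c|f(x_{i_k}(t_k))|^2\le\E_c|f(x_{i_k}(t_k))-f(x_{j_k}(t_k))|^2+2/k\to0.
\]
Along a subsequence, $x_{i_k}(t_k)\to0$ almost surely. Hence $\varphi_\infty=0$ almost surely, for every integer $c$. \qed

\subsection{Proof of Theorem~\ref{T3}}
On $K$ we have $H\asymp|x|^2$ and $|\nabla H|\le C\sqrt H$. Hence
\begin{equation}\label{sqrtH}
\Big|\frac d{dt}\sqrt{H(x_i)}\Big|\le C\eps\osc x.
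\end{equation}
Write $\Omega(z)=\nabla h(I(z))$. In the chart \eqref{bnf}, which preserves volume, the network becomes
\begin{equation}\label{nf}
\dot z_{ik}=-\ii\Omega_k(z_i)z_{ik}+R_k(z_i)+\eps\sum_ja_{ij}G_k(z_i,z_j),
\end{equation}
where $G(z,z')=D\Psi(z)^{-1}(\Psi(z')-\Psi(z))$, $R=O(|z|^{\ell+3})$ and $DR=O(|z|^{\ell+2})$.

By \eqref{cut}, for $t\ge s$,
\begin{equation}\label{decay}
e^{-\bar d\eps(t-s)}\le r_i(t)/r_i(s)\le e^{\alpha/2}e^{-\alpha\eps(t-s)/(2T)},
\end{equation}
and the same bounds hold for $r$. It follows that
\begin{equation}\label{theta}
\min_ir_i(t)\ge r(t)^{1+\theta}/C_0
\end{equation}
on $\A$, with $1+\theta=2T\bar d/\alpha$. On $\A_b$, \eqref{theta} holds with $\theta=0$. Let $t_M$ be the first time at which $r^{2+10\theta}=M\eps$.

The following lemma is the main estimate. It says that each agent shrinks at the rate set by its own in-degree, and receives almost nothing back from its neighbors.

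\begin{lemma}\label{L3}
Let Assumptions~\ref{A1}--\ref{A3} hold, and consider weights in $\A$ that satisfy \eqref{theta} with given $\theta\ge0$ and $C_0$. There is $A>0$ with the following property. For every $\delta>0$ there is $M\ge2$ such that, for all small $\eps$ and all such weights,
\[
\PP\big(|x_i(t)|\le Ar_i(t)\ \text{ for all }i\text{ and all }t\le t_M\big)\ge1-\delta.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a modified energy.} Convexity and Taylor's formula give
\[
\ip{\nabla H}{x}\ge\max\{1,2-u\}H\quad\text{on }K,\qquad u=C_1\sqrt H,
\]
for some $C_1$. Put $V=He^{2u}$. Then $\nabla V=e^{2u}(1+u)\nabla H$. Since $(1+u)\max\{1,2-u\}\ge2$, we have $\ip{\nabla V}{x}\ge2V$. As $V$ is a first integral of $f$, it follows that
\begin{equation}\label{VY}
\frac{V(x_i(t))}{r_i(t)^2}\le V_0+Y_i(t),\qquad Y_i(t)=\eps\int_0^tr_i^{-2}\sum_ja_{ij}\ip{\nabla V(x_i)}{x_j}\,ds,
\end{equation}
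where $V_0=\max_KV$.

Each $\ip{\nabla V(x_i)}{x_j}$ is an exchange term. Fix a large $\tau_0$ and put $s_0=\tau_0/\eps$. By Lemma~\ref{L2}(ii), the probability that all $|Y_i|\le1$ on $[0,s_0]$ tends to one as $\eps\to0$. The constants below do not depend on $\tau_0$ or $M$, once $\tau_0$ is large enough.

\emph{Step 2: blocks.} Choose $\ell\ge10\theta+1$. For $s_0\le s\le t_M$ define
\[
\zeta(s)=r(s)+\eps r(s)^{-2-10\theta}\le1,\qquad S(s)=r(s)^{-2-4\theta}\zeta(s)^{-1/3}.
\]
Set $s_{q+1}=s_q+S(s_q)$ as long as $s_q\le t_M$. These times are deterministic. Let $\mathcal E_q$ be the event that $V(x_i(s_q))\le(V_0+2)r_i(s_q)^2$ for all $i$. We claim that
\begin{equation}\label{block}
\E\big[1_{\mathcal E_q}|Y_i(s_{q+1})-Y_i(s_q)|\big]\le C\eps S(s_q)\zeta(s_q)^{1/6}.
\end{equation}

Fix a block with starting time $s=s_q$, and let $r,r_i,\zeta,S$ denote the values at $s$. We have $\eps S\le r^{6\theta}\zeta^{2/3}\le1$, so each $r_i(t)$ changes by a bounded factor during the block. On $\mathcal E_q$, Lemma~\ref{L1}(i) keeps all agents within $Cr$ of the origin, hence inside the chart. By \eqref{sqrtH} and \eqref{theta},
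\begin{equation}\label{inblock}
|x_i(t)|\le Cr_i+C\eps Sr\le Cr_i\quad\text{throughout the block}.
\end{equation}

\emph{Step 3: freezing the frequencies.} Let $\hat z_{ik}(t)=e^{-\ii\Omega_k(z_i(s))(t-s)}z_{ik}(s)$. On $\mathcal E_q$ the last two terms of \eqref{nf} are $O(r^{\ell+3}+\eps r)$. So the actions, and with them the frequencies, change by at most $C(r^{\ell+4}+\eps r^2)S$. Since $r^2S\ge1$,
\[
|z_i-\hat z_i|\le C(r^{\ell+3}+\eps r)(S+r^2S^2)\le Cr(r^\ell+\eps r^{-2})(r^2S)^2\le Cr^{1+2\theta}\zeta^{1/3}.
\]
We have $\nabla V(\Psi(z))=\Lambda z+O(|z|^2)$ for a real linear map $\Lambda$. Using \eqref{inblock} and \eqref{theta}, we get
\[
\ip{\nabla V(x_i)}{x_j}=\ip{\Lambda\hat z_i}{\Psi(\hat z_j)}+O\big(r_i^2r+r^{2+2\theta}\zeta^{1/3}\big)=\ip{\Lambda\hat z_i}{\Psi(\hat z_j)}+O(r_i^2\zeta^{1/3}).
\]
The error term contributes at most $C\eps S\zeta^{1/3}$ to \eqref{block}. For each $j\ne i$, the main term contributes a quantity of the form
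\begin{equation}\label{main}
\eps r_i^{-2}\operatorname{Re}\sum_kz_{ik}(s)\,\hat\beta_k\big(\Omega_k(z_i(s))\big),\qquad\hat\beta_k(\nu)=\int_0^S\beta_k(t)e^{-\ii\nu t}dt.
\end{equation}
Here $|\beta_k|\le Cr$, and $\beta_k$ depends on the state only through $z_j(s)$.

\emph{Step 4: averaging over the frequency.} On $\mathcal E_q$, each $z_l(s)$ lies in a polydisc of radius $Cr_l$. By Lemma~\ref{L1}(ii), the density of $z(s)$ there is at most $C\prod_lr_l^{-n}$. Expectations on $\mathcal E_q$ are thus at most $C$ times the expectation $\tilde\E$ under the uniform law on the product of these polydiscs.

Under that law, $z_i$ is independent of $z_j$. The actions of $z_i$ are independent and uniform on an interval of length comparable to $r_i^2$. Choose $l$ with $B_{kl}\ne0$. On the polydisc, $|\partial\Omega_k/\partial I_l|\ge|B_{kl}|/2$, so $\Omega_k(z_i)$ has density at most $Cr_i^{-2}$. Conditioning on $z_j$ and applying Plancherel's identity gives
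\[
\tilde\E\,|\hat\beta_k(\Omega_k(z_i))|^2\le Cr_i^{-2}\cdot r^2S.
\]
The expected absolute value of \eqref{main} on $\mathcal E_q$ is therefore at most
\[
C\eps r_i^{-2}r\sqrt S\le C\eps S\,r^{-1-2\theta}S^{-1/2}=C\eps S\zeta^{1/6}.
\]
This proves \eqref{block}.

\emph{Step 5: summation.} By \eqref{decay}, the sum of the right sides of \eqref{block} is at most
\[
C\eps\int_{s_0}^{t_M+1/\eps}\zeta(t)^{1/6}dt\le C\big(r(s_0)^{1/6}+M^{-1/6}\big),
\]
where $\zeta$ is extended past $t_M$ by the same formula. This is as small as we wish for large $\tau_0$ and $M$. By Markov's inequality,
\[
\sum_{q,i}1_{\mathcal E_q}|Y_i(s_{q+1})-Y_i(s_q)|\le1
\]
with probability at least $1-\delta/2$. If this bound and the bound of Step~1 both hold, then \eqref{VY} gives every $\mathcal E_q$ by induction on $q$. The lemma now follows from \eqref{VY} on $[0,s_0]$ and from \eqref{inblock} afterwards.
\end{proof}

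On the event of Lemma~\ref{L3},
\[
\varphi_\infty\le Cr(t_M)^2=C(M\eps)^{1/(1+5\theta)}.
\]
This proves part (i), since $1+5\theta\le10T\bar d/\alpha$. Taking $\theta=0$ proves the upper bound in (iii). Part (ii) is proved in the appendix. For the lower bound in (iii) we need to know what happens once the energy has order $\eps$.

\begin{lemma}\label{L4}
Let Assumptions~\ref{A1} and~\ref{A3} hold, and let $\lambda$ be as in \eqref{cons}. For every $R_0$ there are $C,\eps_0,\eta_0>0$ such that the following hold for $\eps\le\eps_0$ and weights in $\A$.

(i) If $\|x(0)\|\le R_0\sqrt\eps$, then $\osc x(t)\le C\sqrt\eps\,e^{-\lambda\eps t/2}$.

(ii) For $\eta\le\eta_0$, the set of vectors $x(0)/\sqrt\eps$ with norm at most $R_0$ and with $\varphi_\infty\le\eta\eps$ has volume at most $C\eta^{n/4}$.
\end{lemma}

\begin{proof}
We work in slow time, also for $a_{ij}$ and $\Pi$. Put $w_{ik}=\eps^{-1/2}e^{\ii\omega_kt}z_{ik}$. Then $\|w\|\le C$ at all times, and $\osc w\asymp\osc x/\sqrt\eps$. Since $G(z,z')-(z'-z)$ vanishes to second order on the diagonal, \eqref{nf} becomes
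\begin{equation}\label{weq}
w_i'=F(w_i)+\sum_ja_{ij}(w_j-w_i)+e_i(\tau,w),\qquad F_k(w)=-\ii(BI(w))_kw_k.
\end{equation}
The error $e$ vanishes at $w=0$ and has Lipschitz constant $O(\sqrt\eps)$ on bounded sets. Its components are equal when all the $w_i$ are equal. Thus $\osc e\le C\sqrt\eps\osc w$.

\emph{Step 1: approaching the diagonal.} Lemma~\ref{L1}(iii) gives
\[
\int_0^\infty\sum_{i,j}a_{ij}|w_j-w_i|^2d\tau\le C.
\]
On one of the first $q$ slow-time intervals of length $T$, this integral is at most $C/q$. On that interval the coupling terms in \eqref{weq} have $L^1$ norm at most $Cq^{-1/2}$. By \eqref{cut}, the edges with $\int a_{ij}\,d\tau\ge\alpha/(2N^2)$ form a strongly connected graph. For each such edge, $|w_i-w_j|\le Cq^{-1/2}$ at some time in the interval. By Gronwall's inequality, $|w_i-w_j|\le C(q^{-1/2}+\sqrt\eps)$ on the whole interval. So, given $\delta_0>0$, for small $\eps$ we have $\osc w\le\delta_0$ at some slow time bounded in terms of $\delta_0$ and $R_0$.

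\emph{Step 2: contraction.} Suppose that $\osc w(\tau)=\delta\le\delta_0$. Let $\hat w$ solve $\hat w'=F(\hat w)$ with $\hat w(\tau)=w_1(\tau)$. On $[\tau,\tau+\tau_1]$ we have $\osc w\le C'\delta$ and $|w_i-\hat w|\le C'(\delta+\sqrt\eps)$, where $C'$ depends on $\tau_1$. Hence
\[
w_i'=DF(\hat w)w_i+\sum_ja_{ij}(w_j-w_i)+p_i,\qquad\osc p\le C'(\delta+\sqrt\eps)\delta.
\]
The transition matrix of the linear part is the Kronecker product of $\Pi$ and the derivative of the flow of $F$. That flow is $w_k\mapsto e^{-\ii(BI)_ks}w_k$, and its derivative has norm at most $C(1+s)$. By \eqref{cons},
\[
\osc w(\tau+\tau_1)\le\big[C(1+\tau_1)e^{-\lambda\tau_1}+C'(\delta_0+\sqrt\eps)\big]\delta.
\]
Choose $\tau_1$ large, and then $\delta_0$ and $\eps_0$ small, so that the bracket is at most $e^{-\lambda\tau_1/2}$. Iteration and Step~1 prove (i).

\emph{Step 3: volume.} Call a solution \emph{low} if $\varphi_\infty\le\eta\eps$. By (i) and \eqref{sqrtH}, low solutions satisfy
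\begin{equation}\label{low}
\|w(\tau)\|\le C(\sqrt\eta+e^{-\lambda\tau/2}).
\end{equation}
Choose $\tau_2$ so that $\Pi$ contracts $\osc$ by the factor $1/4$ over slow time $\tau_2$. Choose $\gamma\in(0,1/4]$ with $1-2\gamma\ge e^{-\lambda\tau_2/4}$, and $L>0$ with $e^{L\tau_2}-1\le\gamma/8$. Since $DF(0)=0$, we can choose $\tau_3$, $\eta_0$ and $\eps_0$ so that $F+e$ is $L$-Lipschitz on a ball containing all low solutions for $\tau\ge\tau_3$.

Let $y$ be the difference of two low solutions. For $\tau\ge\tau_3$,
\[
\|y(\tau+\tau_2)-\Pi(\tau+\tau_2,\tau)y(\tau)\|\le\tfrac\gamma8\|y(\tau)\|.
\]
If $\osc y(\tau)\le\gamma\|y(\tau)\|$, then $\|\Pi y(\tau)\|\ge(1-\gamma)\|y(\tau)\|$. Consequently
\[
\|y(\tau+\tau_2)\|\ge(1-2\gamma)\|y(\tau)\|,\qquad\osc y(\tau+\tau_2)\le\tfrac\gamma2\|y(\tau)\|\le\gamma\|y(\tau+\tau_2)\|.
\]
Suppose that $y(\tau_3)=(v,\dots,v)$. Iterating and using \eqref{low}, we obtain
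\[
|v|e^{-\lambda q\tau_2/4}\le C(\sqrt\eta+e^{-\lambda q\tau_2/2})\quad\text{for all integers }q\ge0.
\]
Optimizing in $q$ gives $|v|\le C\eta^{1/4}$.

The values $w(\tau_3)$ of low solutions thus form a bounded set that meets every translate of the diagonal in a set of diameter at most $C\eta^{1/4}$. By Fubini's theorem, its volume is at most $C\eta^{n/4}$. The map $x(0)/\sqrt\eps\mapsto w(\tau_3)$ is injective and has Jacobian at least $e^{-nN\bar d\tau_3}$. This proves (ii).
\end{proof}

Now take weights in $\A_b$, so that $r(t_M)^2=M\eps$. With probability at least $1-\delta$, we have $\|x(t_M)\|\le A\sqrt{M\eps}$. By Lemma~\ref{L1}(ii), the density of $x(t_M)/\sqrt\eps$ is bounded independently of $\eps$. The class $\A$ is invariant under time shifts, so Lemma~\ref{L4}(ii) applies from time $t_M$. It gives
\[
\PP(\varphi_\infty\le\eta\eps)\le\delta+C_\delta\eta^{n/4}
\]
for small $\eps$ and $\eta$. This completes the proof of (iii). \qed

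\subsection{Proof of Theorem~\ref{T4}}
Work on the event of Lemma~\ref{L3} with $\theta=0$, and note that $t_M\le t_\eps$. For $t\le t_\eps$ we have $\|x(t)\|\le C_\delta r(t)$. This follows from that lemma up to $t_M$, and from Lemma~\ref{L1}(i) afterwards. The density of $x(t)/r(t)$ is bounded by Lemma~\ref{L1}(ii). So the probability that $|x_i(t)|\le\eta r(t)$ or $|x_i(t)-x_j(t)|\le\eta r(t)$ is at most $\delta+C_\delta\eta^n$. For $t\ge t_\eps$, apply Lemma~\ref{L4}(i) from time $t_M$. \qed

\subsection{Proof of Propositions~\ref{P1} and~\ref{P2}}
For finitely many distinct frequencies at which the limits exist, Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_l|c_{\nu_l}(x)|^2\le\sup_t|\Phi_tx|^2.
\end{equation}

\emph{Proposition~\ref{P1}(i).} The flow of $(1+s\varphi)f$ is $\Phi_{(1+s\varphi(x))t}(x)$. Suppose that it fails to be dispersive for uncountably many $s$. Then there are $\delta>0$, a sublevel set $K'$, and a countably infinite family of values $s$ with the following property. For some $\nu_s\ne0$,
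\[
|c_{\nu_s/(1+s\varphi(x))}(x)|\ge\delta
\]
on a set $E_s\subset K'$ of volume at least $\delta$. For $s\ne s'$, the frequencies $\nu_s/(1+s\varphi)$ and $\nu_{s'}/(1+s'\varphi)$ agree on at most one level set of $\varphi$, which is a null set. By \eqref{bessel}, almost every point belongs to at most $C/\delta^2$ of the sets $E_s$. This is impossible, because their volumes have an infinite sum.

\emph{Proposition~\ref{P1}(ii).} Homogeneity gives $c_{\mu^{p-1}\nu}(\mu x)=\mu c_\nu(x)$ for $\mu>0$. Suppose that $\nu\ne0$ and $|c_\nu|\ge\delta$ on a bounded set $E$ of positive volume. The sets $\mu E$, $1\le\mu\le2$, carry distinct frequencies and contradict \eqref{bessel} in the same way.

\emph{Proposition~\ref{P1}(iii).} Each positive level of $\varphi$ is one periodic orbit. Its period $P$ is an analytic function of the level. If $c_\nu(x)\ne0$, then $\nu P(\varphi(x))\in2\pi\mathbb Z$. For $\nu\ne0$ and nonconstant $P$, this holds on at most countably many levels.

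\emph{Proposition~\ref{P2}.} Put $u_i=\Phi_{-t}(x_i)$. The set $K$ is convex and invariant, so $\osc u\asymp\osc x$. By Taylor's formula,
\[
\dot u_i=\eps\sum_ja_{ij}\big(u_j-u_i+O(|u_j-u_i|^2)\big).
\]
By \eqref{cons}, in slow time,
\[
\osc u(\tau)\le Ce^{-\lambda\tau}\osc u(0)+C\int_0^\tau e^{-\lambda(\tau-s)}(\osc u(s))^2ds.
\]
As long as $C\osc u\le\lambda/2$, Gronwall's inequality gives $\osc u(\tau)\le Ce^{-\lambda\tau/2}\osc u(0)$. For small $\delta_0$ this therefore holds at all times. It remains to integrate $|\frac d{d\tau}\varphi(x_i)|\le C\osc x$. \qed

\section{Leader-follower Networks}\label{s4}
Add a leader $x_0$ with $\dot x_0=f(x_0)$, and let the sums in \eqref{net} and in $d_i$ include $j=0$. Take the $N+1$ initial states independent and uniform on $K$. The following result needs no connectivity and no normal form.

\begin{theorem}\label{T5}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $f=J\nabla H$ and $\varphi=H$. Fix $\tau,\eta>0$. With probability tending to one as $\eps\to0$, uniformly over all weights,
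\[
H(x_i(t))\le r_i(t)H(x_i(0))+\eta\quad\text{for all followers }i\text{ and all }t\le\tau/\eps.
\]
\end{theorem}

\begin{proof}
The leader is an agent with in-degree zero, so Lemma~\ref{L2} applies to the enlarged network. Convexity gives $\ip{\nabla H}{x}\ge H$. Hence
\[
\frac d{dt}\frac{H(x_i)}{r_i}\le\frac{\eps}{r_i}\sum_ja_{ij}\ip{\nabla H(x_i)}{x_j}.
\]
Each inner product is an exchange term, and $a_{ij}/r_i$ is bounded on $[0,\tau/\eps]$. Apply Lemma~\ref{L2}(ii).
\end{proof}

\begin{remark}
Under uniform joint leader connectivity, with a dwell time and edge weights bounded below, $r_i(\tau/\eps)$ is small for large $\tau$. The followers are then near the origin while the leader retains all its energy. So the incremental hypothesis used for leader-follower networks in \cite{Y} cannot be replaced by a convex first integral if tracking is required within a time $O(1/\eps)$. Theorem~\ref{T5} makes no claim about longer times.
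\end{remark}

\section{Conclusions}\label{s5}
For dispersive conservative agents with a single equilibrium, the synchronization level under weak, uniformly jointly connected coupling tends to zero with the gain. For convex Hamiltonians with a nonresonant twisting minimum, on graphs that are also regular on average, it has exact order $\eps$, and synchronization begins at the time $t_\eps$.

Three questions are not settled here. For fixed graphs with unequal in-degrees we have proved only the upper bound $O_\PP(\eps)$. For arbitrary switching we do not know whether the exponent in Theorem~\ref{T3}(i) can be raised to one. For agents with several equilibria, \eqref{stop} describes the time scale $1/\eps$ but does not identify the final level.

\appendix
\section{Proof of Theorem~\ref{T3}(ii)}
The weights are now constant, so $r_i=e^{-d_i\tau}$ with $d_i>0$. Agents with different in-degrees reach the size $\sqrt\eps$ at different times, and Lemma~\ref{L3} no longer covers the whole evolution. We use it for an initial period, after which a deterministic argument takes over.

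\emph{Step 1: separating the frequencies.} Let $\theta$ be as in \eqref{theta}, and put
\[
\tau_1=\frac{\ln(1/\eps)}{2(2+10\theta)\max_id_i}.
\]
For every fixed $M$ and small $\eps$, Lemma~\ref{L3} applies up to slow time $\tau_1$. Moreover $\min_ir_i(\tau_1)\ge\eps^{1/4}$. For $\tau\ge\tau_1$, both $r$ and the ratios $r_i/r_j$ with $d_i>d_j$ are bounded by a positive power of $\eps$. Choose $\ell$ so that $r^\ell\le\eps^2$ for $\tau\ge\tau_1$.

We shall divide the agents into \emph{hot} and \emph{cold} ones. Put $\xi_{ik}=(BI(z_i))_k/r_i^2$. Call a state \emph{$(\gamma,\mu)$-good} if, for all $k$,
\begin{align*}
&|z_i|\le r_i/\gamma,\quad|\xi_{ik}|\ge\gamma,\quad|\xi_{ik}-\xi_{jk}|\ge\gamma&&\text{for hot }i\text{ and hot }j\ne i,\\
&|z_{ik}|\le\mu\sqrt\eps&&\text{for cold }i.
\end{align*}
At time $\tau_1$ all agents are declared hot. The functions $\xi_{ik}$ and $\xi_{ik}-\xi_{jk}$ are nonzero polynomials in the variables $z_l/r_l$. On the event of Lemma~\ref{L3}, these variables are bounded and have a bounded density. Given $\delta>0$, the state at $\tau_1$ is therefore $(\gamma,1)$-good with probability at least $1-2\delta$, for some $\gamma=\gamma(\delta)\in(0,1]$.

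Let $\rho$ be the smallest $r_i$ among the hot agents.

\smallskip
\noindent\emph{Claim.} Given $\gamma\in(0,1]$ and $\mu\ge1$, there is $M$ such that the following holds for small $\eps$. A solution that is $(\gamma,\mu)$-good at a time $\tau\ge\tau_1$ with $\rho\ge M\sqrt\eps$ remains $(\gamma/2,2\mu)$-good until $\rho=M\sqrt\eps$.
\smallskip

In Steps 2 and 3 we prove the claim by working on an interval where the solution is $(\gamma/2,2\mu)$-good and $\rho\ge M\sqrt\eps$. Constants may depend on $\gamma$ and $\mu$, but not on $M$.

\emph{Step 2: removing the forcing.} Put $\hat r_i=r_i$ for hot $i$ and $\hat r_i=\sqrt\eps$ for cold $i$. Call a pair $(i,j)$ \emph{active} if at least one of its agents is hot. For such a pair, $\rho_{ij}:=\max\{\hat r_i,\hat r_j\}\ge\rho$.

Let $\Theta(z)=z+O(|z|^2)$ be the Taylor polynomial of degree $\ell$ of $D\Psi(0)^{-1}\Psi$. Since $D\Psi(z_i)^{-1}=D\Psi(0)^{-1}+O(|z_i|)$ and $r^\ell\le\eps^2$, equation \eqref{nf} gives
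\begin{equation}\label{zeq}
\dot z_{ik}=-\ii\Omega_k(z_i)z_{ik}+\eps\Big[-d_iz_{ik}+\sum_ja_{ij}\Theta_k(z_j)+O(r\hat r_i)\Big].
\end{equation}
For $\nu\in\mathbb Z^m$, let $\Theta_{k\nu}$ collect the monomials $z^{\nu'}\bar z^{\nu''}$ of $\Theta_k$ with $\nu'-\nu''=\nu$. Define
\[
\chi_{ik}(y)=\sum_{j:\,(i,j)\text{ active}}a_{ij}\sum_\nu\frac{\Theta_{k\nu}(y_j)}{\ii\,(\Omega_k(y_i)-\nu\cdot\Omega(y_j))}.
\]

On $(\gamma/4,3\mu)$-good states, each denominator has modulus at least $\rho_{ij}^2/C$, provided that $M$ is large and $\eps$ is small. Indeed, if $\nu$ is not the $k$th unit vector, the modulus is close to $|\omega_k-\nu\cdot\omega|>0$. Otherwise it equals
\[
|(BI(y_i))_k-(BI(y_j))_k|+O(\rho_{ij}^4).
\]
For two hot agents of equal degree, use the bound on $|\xi_{ik}-\xi_{jk}|$. In every other case the term of the larger agent is at least $\gamma\rho_{ij}^2/4$ in modulus and dominates the other term.

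Each summand of $\chi_{ik}$ is thus $O(\rho_{ij}^{-1})$, and its derivatives in $y_i$ and $y_j$ are $O(\rho_{ij}^{-2})$. Hence
\begin{equation}\label{chi}
|\chi_i|\le\frac C{\max\{\hat r_i,\rho\}},\qquad\|D\chi\|\le\frac C{\rho^2},\qquad\|D\chi\,U\|\le\frac C\rho\max_j\frac{|U_j|}{\hat r_j}.
\end{equation}
For large $M$, the ball $\|y-z\|\le\sqrt\eps$ consists of $(\gamma/4,3\mu)$-good states, and $y\mapsto z-\eps\chi(y)$ is a contraction of this ball. The equation $z=y+\eps\chi(y)$ therefore defines a $C^1$ curve $y(t)$ with $\|y-z\|\le C\eps/\rho$.

Let $X_{ik}(y)=-\ii\Omega_k(y_i)y_{ik}$. The denominators in $\chi$ are constant along $X$, so
\[
(D\chi\,X)_{ik}+\ii\Omega_k(y_i)\chi_{ik}=\sum_{j:\,(i,j)\text{ active}}a_{ij}\Theta_k(y_j).
\]
Write $\dot y=X(y)+\eps U$ and substitute in \eqref{zeq}. The numbers $\sigma_{ik}=(\Omega_k(z_i)-\Omega_k(y_i))/\eps$ are real, and $|\sigma_{ik}|\le C\hat r_i|\chi_i|\le C$. For cold $j$ we have $\Theta_k(z_j)=y_{jk}+O(\eps/\rho)$. We obtain
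\begin{equation}\label{Ueq}
U_{ik}+\eps(D\chi\,U)_{ik}=-(\ii\sigma_{ik}+d_i)y_{ik}+\sum_{j:\,i,j\text{ cold}}a_{ij}y_{jk}+O(\eps/\rho+r\hat r_i).
\end{equation}
The right side is $O(\hat r_i)$. Since $\eps/(\rho\hat r_i)\le1/M$, the last bound in \eqref{chi} gives $|U_i|\le C\hat r_i$ for large $M$. The term $\eps D\chi\,U$ is then $O(\eps/\rho)$ and can be absorbed in the error.

\emph{Step 3: the amplitudes.} The field $X$ and the terms $\ii\sigma_{ik}y_{ik}$ only rotate the coordinates. By \eqref{Ueq}, for almost every $\tau$,
\[
\Big|\frac d{d\tau}\frac{|y_{ik}|}{r_i}\Big|\le C\Big(\frac\eps{\rho^2}+r\Big)\quad\text{for hot }i,\qquad
\frac d{d\tau}\max_{i\text{ cold},\,k}\frac{|y_{ik}|}{\sqrt\eps}\le C\Big(\frac{\sqrt\eps}\rho+r\Big).
\]
The second inequality uses $\sum_{j\text{ cold}}a_{ij}\le d_i$. Both $\rho$ and $r$ decay exponentially in $\tau$, and $\rho\ge M\sqrt\eps$. The right sides therefore have integrals at most $C/M+Cr(\tau_1)$.

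Returning to $z$, the ratios $|z_{ik}|/r_i$ of the hot agents change by at most $C/M+o(1)$. The largest cold ratio $|z_{ik}|/\sqrt\eps$ increases by at most the same amount. The $\xi_{ik}$ are quadratic functions of the hot ratios. For large $M$ and small $\eps$, the inequalities defining $(\gamma/2,2\mu)$-goodness thus remain strict. A continuity argument proves the claim.

\emph{Step 4: induction.} When $\rho=M\sqrt\eps$, declare the hot agents of largest degree to be cold. The state is then $(\gamma/2,\max\{2\mu,2M/\gamma\})$-good. If hot agents remain, the new value of $\rho/\sqrt\eps$ is at least a positive power of $1/\eps$. So the claim applies again, with new constants independent of $\eps$.

After at most $N$ rounds every agent is cold. Lemma~\ref{L1}(i) then gives $\varphi_\infty\le C_\delta\eps$. This holds with probability at least $1-2\delta$ for all small $\eps$. \qed

\end{document}
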